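\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{The Optimal Group Size for Anonymization with Worst-Case Distribution-Based Background Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bucketization publishes a table as groups of tuples, each with the multiset of its sensitive values. Without background knowledge, groups of about $r$ tuples keep every linkage probability at most $1/r$. We determine how large the groups must be when the adversary knows the true distribution of every individual's value and also knows the anonymization algorithm. For a table with $n$ tuples and $m$ sensitive values, the threshold for groups of size at most $N$ is $n=m(m/N)^{r-2}$, up to a polylogarithmic factor. Below the threshold, there are distributions under which no tuple can be published. Above it, one algorithm publishes all but an arbitrarily small expected fraction of the tuples, for all distributions that do not already violate the privacy requirement. Its privacy guarantee is exact and holds for every output. Groups of constant size can be formed in polynomial time once $n\ge m^{r-1+\gamma}$, for any fixed $\gamma>0$ and large $m$, and the exponent $r-1$ is optimal.
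\end{abstract}

\section{Introduction}

A hospital that releases patient records wants analysts to see how diseases relate to age or location, while nobody can tell which disease a given patient has. Bucketization \cite{XT06} serves this purpose without falsifying any value. The tuples are divided into groups. The quasi-identifier (QI) values are released exactly, and each group is released with the multiset of its sensitive values. Smaller groups tie the sensitive values more closely to the QI values, so the publisher wants the groups to be small.

The usual requirement is that no individual be linked to a value with probability above $1/r$. If the adversary knows nothing about the individuals, a group of $r$ tuples with distinct values is enough \cite{MGKV06,XT06}. Two kinds of knowledge make it insufficient.

\begin{table}[h]
\centering
\begin{tabular}{|l|ccc|l|}\hline
 & Flu & Asthma & Ulcer & True value\\ \hline
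Ann & $1/2$ & $1/2$ & $0$ & Flu\\
Ben & $0$ & $1/2$ & $1/2$ & Asthma\\
Cai & $1/2$ & $0$ & $1/2$ & Ulcer\\ \hline
\end{tabular}
\caption{Three individuals and their distributions}\label{tab:ex}
\end{table}

\begin{example}[Knowledge of the distribution]\label{ex:dist}
Let $r=2$, and suppose that the adversary knows the probabilities in Table~\ref{tab:ex}. The group \{Ann, Ben\} has two distinct values, Flu and Asthma. Since Ben cannot have Flu, both members are exposed. The other two pairs fail in the same way. The group of all three is consistent with two equally likely worlds, (Flu, Asthma, Ulcer) and (Asthma, Ulcer, Flu), which differ on every member. So the knowledge has forced a larger group.
\end{example}

\begin{example}[Knowledge of the algorithm]\label{ex:alg}
Suppose that the publisher's algorithm forms the group of three in the first of these worlds, but not in the second. An adversary who knows the algorithm and sees the group learns all three values. So it is not enough to check each group after it is formed. The choice of the groups must also be safe.
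\end{example}

Wong, Fu, Wang, Xu, Pei and Yu \cite{WFW09} introduced the worst-case form of the first kind of knowledge, in which the adversary's distributions are accurate. They called the requirement $r$-robustness and asked for an $r$-robust table with minimum information loss. They identified two obstacles: linkage probabilities are sums over exponentially many worlds, and robustness is not monotone under merging. Their algorithm merges individuals with similar distributions, and it comes with no bound on the resulting group size. The second kind of knowledge is handled in \cite{WFWP07,ZJB07,XTK10}, but not together with arbitrary accurate distributions. To our knowledge, it has remained open how much this worst case costs.

We answer this question, with the cost measured by group size. Our method does not look for similar individuals and never computes a linkage probability. It draws $r-1$ secret \emph{decoy tables} that disagree with the true table, and with each other, on every individual. It then publishes only groups whose multiset is the same in all $r$ tables. This makes privacy easy to prove. The difficulty is to show that almost the whole table can be cut into such groups, and that they can be as small as a counting argument allows.

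We make three contributions. First, we give an algorithm, DART, that is $r$-robust against both kinds of knowledge whenever any algorithm is. Second, we prove that it places almost all tuples in groups of size at most $N$ once $n$ exceeds $m(m/N)^{r-2}$ by a polylogarithmic factor. The main step is a packing theorem, which turns the existence of one small group under favorable values into a near-partition of the table under its actual values. Third, we prove a matching lower bound for all algorithms. For example, when $r=3$ the optimal group size is $m^2/n$ up to logarithmic factors, over essentially the whole range $m\le n\le m^2$.

\section{Problem Definition}

The table $T$ has tuples $t\in[n]=\{1,\dots,n\}$, one for each individual. The sensitive value of $t$ is $X_t\in[m]$. The \emph{background knowledge} is a family $G=(p_1,\dots,p_n)$ of distributions on $[m]$, where $p_t$ is determined by the QI values of $t$. As in \cite{WFW09}, the knowledge is accurate and is available to the publisher: the $X_t$ are independent, and $X_t$ has distribution $p_t$. Different tuples may have unrelated distributions. Throughout, $r\ge2$ is an integer and $m\ge r$.

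An \emph{anonymization algorithm} receives $G$ and $T$, and may use private randomness. Its output $T^*$ consists of disjoint groups of tuples, each with the multiset of its true sensitive values. A tuple in no group is \emph{suppressed}, which means that its sensitive value is withheld.

\begin{definition}[$r$-robustness]\label{def:robust}
An algorithm is \emph{$r$-robust} for $G$ if
\[
p(t:x):=\Pr[X_t=x\mid T^*]\le 1/r
\]
for every output $T^*$ of positive probability, every tuple $t$, suppressed or not, and every value $x$.
\end{definition}

Averaging over the outputs shows that this is possible only if $p_t(x)\le1/r$ for all $t$ and $x$. We call such a $G$ \emph{eligible}.

Some suppression must be allowed. If every $p_t$ is uniform on the same $r$ values, then each robust group contains these values equally often. Random fluctuations in the counts then force $\Omega(\sqrt n)$ tuples to be suppressed in expectation.

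Our problem is to find the smallest group size that permits a small suppression rate for every eligible $G$. The answer is governed by
\[
\theta=m\,(m/N)^{r-2}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
Fix $r\ge2$ and $0<\varepsilon<1$. There are constants $C=C(r,\varepsilon)\ge1$ and $c=c(r)>0$ for which the following statements hold.
\begin{itemize}
\item[(a)] Let $\max\{2r,\ln m\}\le N\le m$ and $n\ge C\,\theta\ln^r m$. For every eligible $G$ there is an $r$-robust algorithm whose groups have at most $N$ tuples and which suppresses at most $\varepsilon n$ tuples in expectation.
\item[(b)] Let $1\le N\le m$ and $n\le c\,\theta$. For some eligible $G$, every $r$-robust algorithm whose groups have at most $N$ tuples suppresses all tuples.
\item[(c)] Fix $\gamma>0$ and let $N=r\max\{2,\lceil (r-1)/\gamma\rceil\}$. The conclusion of (a) holds, with a polynomial-time algorithm, whenever $n\ge C'(r,\varepsilon,\gamma)\,m^{r-1+\gamma}$.
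\end{itemize}
\end{theorem}

Let $N_{\rm opt}$ be the least $N$ for which the conclusion of (a) holds. Solving the inequalities in (a) and (b) for $N$ gives the following.

\begin{corollary}
Let $r\ge3$, $m\ge2r$ and $Cm\ln^r m\le n\le m^{r-1}$. Put $\Lambda=m(m/n)^{1/(r-2)}$. Then
\[
\Omega_r(\Lambda)\le N_{\rm opt}\le O_{r,\varepsilon}\bigl(\Lambda\,(\ln m)^{r/(r-2)}\bigr).
\]
\end{corollary}

We treat all values as sensitive. If some values need no protection, their probabilities may exceed $1/r$. In that case, split each such value into $r$ equally likely copies, run the algorithm, and merge the copies in the output. Parts (a) and (c) then apply with $m$ replaced by $rm$.

\section{Probability Formulation}\label{sec:prob}

A \emph{possible world} is a vector $w\in[m]^n$, with prior probability $p(w)=\prod_t p_t(w_t)$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
p(t:x)=\frac{\sum_{w:\,w_t=x}p(w)\Pr[T^*\mid w]}{\sum_w p(w)\Pr[T^*\mid w]}.
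\end{equation}
Suppose that $\Pr[T^*\mid w]$ is the same for all worlds consistent with the published multisets. Then this factor cancels, and (\ref{eq:bayes}) becomes the possible-world formula of \cite{WFW09}. Example~\ref{ex:alg} shows that the formula can understate the risk when the factor does not cancel. We therefore use the exact probability (\ref{eq:bayes}), as in transparent anonymization \cite{XTK10}. Our upper bounds concern (\ref{eq:bayes}) and make no claim about the simplified formula. Our lower bound holds for both.

We control (\ref{eq:bayes}) through a symmetry. A \emph{list} for tuple $t$ is an injective map $y_t:\Z_r\to[m]$, where $\Z_r$ denotes the integers modulo $r$. The next lemma is Madow's systematic sampling \cite{Mad49}, conditioned on the true value.

\begin{lemma}[Decoy lists]\label{lem:lists}
Let $G$ be eligible. From $X_t$ and $p_t$, the publisher can draw a list $y_t$ and a label $\sigma_t\in\Z_r$ with $y_t(\sigma_t)=X_t$, in such a way that $\sigma=(\sigma_t)_t$ is uniform on $\Z_r^n$ and independent of all the lists.
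\end{lemma}
\begin{proof}
Divide $[0,1)$ into half-open intervals $J_1,\dots,J_m$ of lengths $p_t(1),\dots,p_t(m)$. Draw $U$ uniformly from $J_{X_t}$. Then $U$ is uniform on $[0,1)$. Write $rU=\sigma_t+W$ with $\sigma_t\in\{0,\dots,r-1\}$ and $W\in[0,1)$. These two parts are independent and uniform.

Let $y_t(a)$ be the value whose interval contains $(a+W)/r$. No interval is longer than $1/r$, so the $r$ values are distinct. The list depends only on $W$, and $y_t(\sigma_t)=X_t$. Do this independently for each tuple.
\end{proof}

For $a\in\Z_r$, the \emph{shift} $\sigma+a$ adds $a$ to every label. The $r-1$ nonzero shifts define the decoy tables.

\begin{lemma}[Symmetry gives robustness]\label{lem:shift}
Suppose that $T^*$ is a function of the lists, of $\sigma$, and of further randomness independent of both. If this function is unchanged by every shift of $\sigma$, then the algorithm is $r$-robust.
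\end{lemma}
\begin{proof}
Condition on the lists, the further randomness and $T^*$. Then $\sigma$ is uniform on a subset of $\Z_r^n$ that is closed under shifts. So each $\sigma_t$ is uniform, and $X_t$ is uniform on $r$ distinct values. Averaging over the lists and the further randomness gives $p(t:x)\le1/r$.
\end{proof}

Let $e_x\in\Z^m$ be the unit vector of value $x$. For a set $P$ of tuples and a \emph{labeling} $\tau:P\to\Z_r$, define the histograms
\[
H_j(P,\tau)=\sum_{t\in P}e_{y_t(\tau(t)+j)},\qquad j\in\Z_r.
\]
Thus $H_0(P,\sigma)$ is the true multiset of $P$, and the other $H_j(P,\sigma)$ are its multisets in the decoy tables.

\begin{definition}[Balanced group]
A nonempty set $P$ is \emph{balanced} under $\tau$ if $H_0(P,\tau)=\dots=H_{r-1}(P,\tau)$.
\end{definition}

If $P$ is balanced under $\tau$, then it is balanced under every shift of $\tau$, with the same multiset.

\begin{example}
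In Table~\ref{tab:ex}, each list consists of the two values that the individual can have. The decoy table is (Asthma, Ulcer, Flu). The group of three is balanced, and no smaller group is.
\end{example}

\section{Algorithm for Data Publishing}

Section~\ref{sec:property} shows that any large enough set of tuples contains a small group that is balanced under \emph{some} labeling. The publisher cannot choose the labeling, since it is fixed by the true values. Section~\ref{sec:dart} shows how to cover almost all tuples under the true labeling.

\subsection{Theoretical Property}\label{sec:property}

\begin{theorem}\label{thm:small}
There is an absolute constant $C_0$ with the following property. Let $1\le\ell\le m/r$ and $L\ge2$ be integers, and let
\begin{equation}\label{eq:s}
s\ \ge\ 2C_0r^3L\ln L\,\Bigl(\frac m\ell\Bigr)^{r-1}\Bigl(\frac{em}{\ell}\Bigr)^{(r-1)\ell/L}.
\end{equation}
Then any $s$ tuples, with arbitrary lists, contain a set of at most $rL$ tuples that is balanced under some labeling.
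\end{theorem}

The proof is in the appendix. It finds $r$ disjoint sets with the same imbalance and gives each a different shift, so that the imbalances cancel.

\subsection{Algorithm DART}\label{sec:dart}

The natural approach is to remove balanced groups greedily until none is left. The trouble is that the remaining tuples then have biased labels, and a biased set can be large without containing any balanced group.

We show that the bias has a short description, and that it is equally likely to point in each of the $r$ directions. When the remainders of separately processed subtables are pooled, their biases partly cancel and new groups can be formed. Our algorithm, DART (Decoy Anonymization for Robust Tables), repeats this along a tree. Its parameters are the group size $N$ and a height $k\ge1$.

\begin{itemize}
\item \textbf{Step 1} (Decoy Generation): Draw the lists and the labels $\sigma$ as in Lemma~\ref{lem:lists}.
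\item \textbf{Step 2} (Distribution): Take a complete tree of height $k$ in which every internal node has $B=2r$ children. Send each tuple $t$ to an independent, uniformly random leaf $\beta(t)$. Each leaf passes its tuples to its parent.
\item \textbf{Step 3} (Grouping): Process the internal nodes from the bottom up. A node pools the tuples passed to it. While the pool contains a set of at most $N$ tuples that is balanced under $\sigma$, the node removes the first such set, in a fixed order on the subsets of $[n]$, and publishes it as a group. It passes the remainder to its parent. The remainder at the root is suppressed.
\end{itemize}

For fixed $r$ and $k$, exhaustive search implements Step 3 in time $n^{N+O(1)}$.

\begin{theorem}\label{thm:robust}
DART is $r$-robust for every eligible $G$ and all $n$, $N$ and $k$.
\end{theorem}
\begin{proof}
A shift of $\sigma$ does not change which sets are balanced, so Step 3 forms the same groups. Their multisets are also the same, because the groups are balanced. Apply Lemma~\ref{lem:shift}.
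\end{proof}

\begin{theorem}[Packing theorem]\label{thm:pack}
Fix the lists and let $n\ge s\ge1$. Suppose that any $s$ tuples contain a set of at most $N$ tuples that is balanced under some labeling. Put
\[
\lambda=\ln(en/s),\qquad z=rB^k\lambda^2s/n.
\]
Then the expected fraction of tuples suppressed by DART is at most
\[
e^{-k/(4r)}+z+\sqrt z .
\]
\end{theorem}

The proof is in the appendix. The bound involves $m$ and $N$ only through $s$. Consequently, covering almost every tuple costs only a constant factor more tuples than finding one group with freely chosen labels.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
Take $k=\lceil4r\ln(3/\varepsilon)\rceil$. Since $1+\ln x\le4x^{1/4}$ for $x\ge1$, we have $z\le16rB^k\sqrt{s/n}$. Hence $z\le\varepsilon^2/9$ whenever
\[
n\ge(144\,rB^k/\varepsilon^2)^2\,s .
\]
In that case Theorem~\ref{thm:pack} bounds the suppressed fraction by $\varepsilon$. Robustness follows from Theorem~\ref{thm:robust}. It remains to choose $s$ using Theorem~\ref{thm:small}.

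For (a), let $L=\lfloor N/r\rfloor$ and $\ell=\lceil L/\ln m\rceil$. Then $L\ge\max\{2,N/(2r)\}$ and $\ell\le L\le m/r$. Also
\[
\frac\ell L\ln\frac{em}\ell\le\Bigl(\frac1{\ln m}+\frac1L\Bigr)\,2\ln m\le2+4r,
\]
because $N\ge\ln m$. So the last factor in (\ref{eq:s}) is $O_r(1)$, and we may take
\[
s=O_r\bigl(L\ln L\,(m\ln m/L)^{r-1}\bigr)=O_r(\theta\ln^r m).
\]

For (c), let $\ell=1$ and $L=N/r$. Then $(r-1)/L\le\gamma$, so we may take $s=O_{r,\gamma}(m^{r-1+\gamma})$. Since $N$ and $k$ are constants, the running time is polynomial.
\end{proof}

\section{Lower Bound}

The obstruction is that every member of a robust group needs $r$ plausible values inside the group. It persists when the distributions are well within the eligibility limit.

\begin{theorem}\label{thm:lower}
Let $r\le K\le m$, $1\le N\le m$ and $n\le\theta/\bigl(3e^2\binom Kr\bigr)$. There is a $G$ in which each $p_t$ is uniform on $K$ values, with the following property. Publishing any group of at most $N$ tuples links some member to some value with probability at least $1/(r-1)$.
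\end{theorem}
\begin{proof}
Let $p_t$ be uniform on $S_t$, where the $S_t$ are independent, uniformly random $K$-subsets of $[m]$. For a fixed set $V$ of $u$ values, a union bound over the $r$-subsets of $S_t$ gives
\[
\Pr[\,|S_t\cap V|\ge r\,]\le\binom Kr(u/m)^r .
\]
Call a pair $(P,V)$ \emph{dense} if $1\le|P|=|V|\le N$ and $|S_t\cap V|\ge r$ for every $t\in P$. The expected number of dense pairs is at most
\[
\sum_{u=1}^N\binom nu\binom mu\Bigl[\binom Kr\Bigl(\frac um\Bigr)^r\Bigr]^u
\le\sum_{u=1}^N\Bigl[e^2\binom Kr\frac{n\,u^{r-2}}{m^{r-1}}\Bigr]^u
\le\sum_{u\ge1}3^{-u}<1 .
\]
Fix sets $S_t$ with no dense pair.

Let $P$ be a published group with $|P|\le N$. Its values lie in a set $V$ with $|V|=|P|$, so some $t\in P$ has $|S_t\cap V|\le r-1$. Every world of positive probability that is consistent with the output has $w_t\in S_t\cap V$. One of these values therefore has probability at least $1/(r-1)$, under (\ref{eq:bayes}) and under the formula of \cite{WFW09} alike.
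\end{proof}

Taking $K=r$ proves Theorem~\ref{thm:main}(b). For constant $N$ we have $\theta=\Theta(m^{r-1})$, so the exponent $r-1$ in Theorem~\ref{thm:main}(c) cannot be lowered.

\section{Related Work}

One branch of earlier work concerns knowledge about the data. Martin et al.\ \cite{MKM07} consider a bounded number of logical facts. Li, Li and Zhang \cite{LLZ09} estimate QI-based distributions with kernels, and Kifer \cite{Kif09} shows that such distributions can be learned from the published table itself.

Our model of accurate distributions and the question we answer come from \cite{WFW09}. We do not use Theorem~1 of that paper. Its condition involves only the probabilities of the value under attack, which is not sufficient when there are three or more values. For instance, take two tuples with distributions $(0.2,0.5,0.3)$ and $(0.2,0.3,0.5)$ on $(x,x',x'')$, published with the multiset $\{x,x'\}$. The condition holds for $x$ with $r=2$, yet the possible-world formula links the second tuple to $x$ with probability $5/8$.

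A second branch concerns knowledge of the algorithm \cite{WFWP07,ZJB07,XTK10}. The closest work is transparent anonymization by Xiao, Tao and Koudas \cite{XTK10}. It conditions on the algorithm as we do, but assumes that all possible tables are equally likely. The idea of hiding the truth among $r$ assignments that disagree everywhere also appears in non-homogeneous generalization \cite{WMC10}, where it protects identities.

Theorem~\ref{thm:small} is a relative of the hypergraph Moore bound, which concerns small sets of edges that cover every vertex an even number of times. That bound was conjectured by Feige \cite{Fei08}, proved up to logarithmic factors in \cite{GKM22}, and recently proved in sharp form \cite{BKN26,SH26}. Our state graph is an $r$-class version of the Kikuchi graphs used in that literature, and we count walks as in \cite{HKM24}. Using sunflowers to obtain disjoint sets with equal sums goes back to Erd\H{o}s and S\'ark\"ozy \cite{ES92}.

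In the proof of Theorem~\ref{thm:pack}, Lemma~\ref{lem:container} adapts to $r$ labels the disambiguation of partial concept classes by Alon, Hanneke, Holzman and Moran \cite{AHHM21}. We have not seen the cancellation of biases along a tree elsewhere.

\section{Conclusion}

We have determined, up to a polylogarithmic factor, the group size needed to bucketize a table against an adversary who knows both the true distributions and the algorithm. Groups of size $N$ become possible when the table has about $m(m/N)^{r-2}$ tuples. In particular, bounded groups require about $m^{r-1}$ tuples, and slightly more than that suffices.

Three limitations remain. DART runs in polynomial time only for bounded $N$, and we do not know whether an efficient algorithm can reach the threshold for larger groups. Our constants are polynomial in $1/\varepsilon$ for fixed $r$, but they are large, so the results describe what is possible and do not yet give a practical method. Finally, $r$-robustness bounds the linkage probability of each individual separately. It gives no guarantee against an adversary who also learns the true values of other individuals, and the threshold for that setting is open.

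\section{Appendix}

\subsection*{Proof of Theorem~\ref{thm:small}}

A \emph{sunflower with $r$ petals} is a family of $r$ distinct sets whose pairwise intersections all equal one set, called the kernel. We use the following theorem of Bell, Chueluecha and Warnke \cite[Theorem 1]{BCW21}, which builds on \cite{ALWZ21}.

\begin{quote}
There is an absolute constant $C_0\ge4$ such that, for all integers $r,L\ge2$, any family of at least $(C_0r\ln L)^L$ distinct $L$-element sets contains a sunflower with $r$ petals.
\end{quote}

\paragraph{Defects.}
The \emph{defect} of a labeled set is the sequence
\[
d_j(P,\tau)=H_j(P,\tau)-H_{j+1}(P,\tau),\qquad j\in\Z_r .
\]
A nonempty set is balanced exactly when its defect is zero. The defect is additive over disjoint unions, and
\begin{equation}\label{eq:defect}
d_j(P,\tau+a)=d_{j+a}(P,\tau),\qquad \sum_{j\in\Z_r}d_j(P,\tau)=0 .
\end{equation}

\paragraph{States and moves.}
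A \emph{state} is an ordered partition $A=(A_j)_{j\in\Z_r}$ of $[m]$ with $|A_j|=\ell$ for every $j\ne0$. Thus $|A_0|=m-(r-1)\ell\ge m/r$. The number $\Gamma$ of states satisfies
\[
\Gamma\le\binom m\ell^{r-1}\le(em/\ell)^{(r-1)\ell}.
\]

A tuple $t$ \emph{fits} $A$ with label $a$ if $y_t(a+j)\in A_j$ for all $j$. There is at most one such label. If $t$ fits $A$ with label $a$, its \emph{move} transfers $y_t(a+j)$ from $A_j$ to $A_{j+1}$ for every $j$. The result is a state $A'$, and
\begin{equation}\label{eq:move}
\mathbf 1_{A'_{j+1}}-\mathbf 1_{A_{j+1}}=e_{y_t(a+j)}-e_{y_t(a+j+1)}=d_j(\{t\},a).
\end{equation}
The tuple fits $A'$ with label $a-1$, and $r$ consecutive moves lead back to $A$. So the states that $t$ fits are partitioned into \emph{orbits} of $r$ states each. Orbits of different tuples are counted separately.

The fraction of states that $t$ fits with a given label is
\[
\frac{|A_0|\,\ell^{r-1}}{m(m-1)\cdots(m-r+1)}\ \ge\ q:=\frac1r\Bigl(\frac\ell m\Bigr)^{r-1}.
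\]
There are $r$ labels, so each tuple has at least $q\Gamma$ orbits. In total there are at least $D\Gamma$ orbits, where by (\ref{eq:s})
\begin{equation}\label{eq:D}
D:=sq\ \ge\ 2C_0r^2L\ln L\cdot\Gamma^{1/L}\ \ge\ 2L .
\end{equation}

While some state lies on at least one but fewer than $D$ of the remaining orbits, delete those orbits. Each state causes at most one such deletion, so fewer than $D\Gamma$ orbits are deleted and some survive. Every state on a surviving orbit lies on at least $D$ surviving orbits, and these belong to distinct tuples.

\paragraph{Many sets with the same defect.}
Fix a state on a surviving orbit. Consider the walks of $L$ moves that start there, follow surviving orbits, and use no tuple twice. There are at least $(D-L)^L\ge(D/2)^L$ of them. Each walk gives a labeled set of $L$ tuples. Summing (\ref{eq:move}) along the walk shows that the defect of this set is determined by the final state.

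A uniformly random labeling of all $s$ tuples agrees with the labels of a given walk with probability $r^{-L}$. Hence there are a labeling $\tau$ and a final state such that at least $(D/(2r))^L/\Gamma$ walks agree with $\tau$ and end in that state.

A walk is determined by its sequence of tuples, so each set arises from at most $L!\le L^L$ walks. By (\ref{eq:D}), we obtain at least
\[
\Bigl(\frac D{2rL}\Bigr)^L\frac1\Gamma\ \ge\ (C_0r\ln L)^L
\]
distinct $L$-element sets, all with the same defect under $\tau$.

\paragraph{Cancellation.}
Choose a sunflower with $r$ petals among these sets and remove its kernel. This leaves disjoint nonempty sets $Q_a$, indexed by $a\in\Z_r$. By additivity, they have a common defect $\delta$ under $\tau$. Label $Q_a$ by $\tau+a$. By (\ref{eq:defect}), the $j$th component of the defect of the union is $\sum_a\delta_{j+a}=0$. The union is therefore balanced, and it has at most $rL$ tuples. \qed

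\subsection*{Proof of Theorem~\ref{thm:pack}}

The lists are fixed, and $\sigma$ is uniform on $\Z_r^n$. A \emph{partial labeling} is a labeling $h$ of a subset of $[n]$. Call $h$ \emph{free} if no set of at most $N$ tuples in its domain is balanced under $h$. Shifts preserve freeness, and the remainder at every internal node, labeled by $\sigma$, is free.

The first lemma describes the bias of a free labeling: apart from a few exceptions, each tuple avoids one label, and the avoided labels come from a small family.

\begin{lemma}\label{lem:container}
Let $M=rs\lambda$. There is a family $\mathcal C\subseteq\Z_r^n$, closed under shifts, with $\ln|\mathcal C|\le2rs\lambda^2$ and the following property. To every free $h$ we can assign a vector $c[h]\in\mathcal C$ that agrees with $h$ on at most $M$ tuples.
\end{lemma}
\begin{proof}
A family $\mathcal F$ of partial labelings \emph{shatters} a set $I$ if every labeling of $I$ is a restriction of a member of $\mathcal F$. Let $\Phi_t(\mathcal F)$ be the number of subsets of $\{t,\dots,n\}$ that $\mathcal F$ shatters. It is nonincreasing in $t$. It is at least $1$ for nonempty $\mathcal F$, because of the empty set.

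Let $\mathcal F_1$ be the family of all free partial labelings. By the hypothesis of the theorem, it shatters no set of $s$ or more tuples. Hence
\[
\Phi_1(\mathcal F_1)\le\sum_{j<s}\binom nj\le e^{s\lambda}.
\]

Let $\mathcal F^{t,a}$ consist of the members of $\mathcal F$ that give $t$ the label $a$. We claim that
\begin{equation}\label{eq:phi}
\sum_{a\in\Z_r}\Phi_{t+1}(\mathcal F^{t,a})\le(r-1)\,\Phi_t(\mathcal F).
\end{equation}
Indeed, any set $I$ counted on the left is shattered by $\mathcal F$, and so contributes $r-1$ on the right. If $I$ is counted $r$ times on the left, then $\mathcal F$ also shatters $I\cup\{t\}$, which contributes a further $r-1\ge1$. This proves (\ref{eq:phi}). Let $a(\mathcal F,t)$ be the first label $a$ with $\Phi_{t+1}(\mathcal F^{t,a})\le(1-1/r)\Phi_t(\mathcal F)$.

Given a free $h$, scan $t=1,\dots,n$ and set $c(t)=a(\mathcal F_t,t)$. If $h(t)$ is defined and equals $c(t)$, put $\mathcal F_{t+1}=\mathcal F_t^{t,c(t)}$. Otherwise put $\mathcal F_{t+1}=\mathcal F_t$. Let $c[h]$ be the resulting vector.

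Every $\mathcal F_t$ contains $h$, so $\Phi_t(\mathcal F_t)\ge1$. This quantity never increases, and each agreement multiplies it by at most $1-1/r\le e^{-1/r}$. So there are at most $rs\lambda=M$ agreements.

The set of agreements determines the whole scan, and hence determines $c[h]$. The number of subsets of $[n]$ of size at most $M$ is at most $(en/M)^M\le e^{M\lambda}$ if $M\le n$, and at most $2^n\le e^{M\lambda}$ otherwise. Let $\mathcal C$ consist of all the vectors $c[h]$ and their shifts. Then $\ln|\mathcal C|\le M\lambda+\ln r\le2rs\lambda^2$.
\end{proof}

\paragraph{Vectors at the nodes.}
For an internal node $v$, let $h_v$ be the restriction of $\sigma$ to the remainder at $v$. For the analysis only, draw independent uniform shifts $\xi_v\in\Z_r$ and put
\[
c_v=c[h_v-\xi_v]+\xi_v\in\mathcal C .
\]
Then $c_v$ agrees with $h_v$ on at most $M$ tuples. Note that $c_v(t)$ is defined for every $t\in[n]$, including tuples that never reach $v$.

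For each node $v$ define a function $g_v:[n]\times\Z_r\to[0,1]$. At a leaf, let $g_v\equiv1$. At an internal node, let
\begin{equation}\label{eq:g}
g_v(t,a)=\mathbf 1[a\ne c_v(t)]\cdot\frac1B\sum_{u\text{ child of }v}g_u(t,a).
\end{equation}
Write $g$ for the function at the root. By induction, $g(t,a)$ is the fraction of leaves $b$ such that $a\ne c_v(t)$ for all internal nodes $v$ above $b$.

\begin{lemma}\label{lem:contract}
For every tuple $t$,
\[
\E\Bigl[\frac1r\sum_a g(t,a)\Bigr]\le e^{-k/(4r)}.
\]
\end{lemma}
\begin{proof}
Condition on the leaf assignment $\beta$ throughout, fix $t$, and abbreviate $g_v(t,\cdot)$ to $g_v$. For a random function $f$ on $\Z_r$, write $\|f\|^2=\E\bigl[\frac1r\sum_af(a)^2\bigr]$.

The function $g_u$ depends only on the labels of the tuples sent to leaves below $u$, and on the shifts $\xi_w$ in the subtree of $u$. This has two consequences.

First, the functions $g_u$ of siblings are independent.

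Second, add the same $b\in\Z_r$ to all those labels and to all those shifts. This preserves their joint distribution and leaves the groups unchanged. It replaces each $c_w$ in the subtree by $c_w+b$, and so replaces $g_u(a)$ by $g_u(a-b)$. Therefore $\mu_u:=\E\,g_u(a)$ does not depend on $a$.

Let $v$ be an internal node. With sums over its children, put
\[
\bar g=\frac1B\sum_u g_u,\qquad \bar\mu=\frac1B\sum_u\mu_u,\qquad W=\frac1B\sum_u\|g_u-\mu_u\|^2 .
\]
By independence, $\|\bar g-\bar\mu\|^2=W/B$. By convexity,
\[
\bar\mu^2+W\le\frac1B\sum_u\bigl(\mu_u^2+\|g_u-\mu_u\|^2\bigr)=\frac1B\sum_u\|g_u\|^2 .
\]

The indicator $\chi$ in (\ref{eq:g}) vanishes at exactly one label, however it depends on the children. Write $g_v=\chi\bar\mu+\chi(\bar g-\bar\mu)$. The triangle inequality and the Cauchy--Schwarz inequality give
\[
\|g_v\|\le\sqrt{1-\tfrac1r}\;\bar\mu+\sqrt{W/B}\le\sqrt{1-\tfrac1r+\tfrac1B}\,\sqrt{\bar\mu^2+W}.
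\]
Since $B=2r$, it follows that
\[
\|g_v\|^2\le\Bigl(1-\frac1{2r}\Bigr)\frac1B\sum_u\|g_u\|^2 .
\]
Leaves have norm $1$, so at the root $\|g\|\le(1-\frac1{2r})^{k/2}\le e^{-k/(4r)}$. The mean of $g$ is at most its norm. Averaging over $\beta$ proves the lemma.
\end{proof}

\paragraph{Counting the suppressed tuples.}
There are at most $B^k$ internal nodes. For an assignment $\mathbf c$ of a vector of $\mathcal C$ to each internal node, define
\[
Y_{\mathbf c}=\sum_{t=1}^n\mathbf 1\bigl[\sigma_t\ne c_v(t)\text{ for all internal nodes }v\text{ above }\beta(t)\bigr].
\]
Let $\hat{\mathbf c}$ be the random assignment constructed above.

A suppressed tuple belongs to the remainder at every internal node above its leaf. So either it is counted by $Y_{\hat{\mathbf c}}$, or it is one of the at most $M$ agreements at one of those nodes. The number of suppressed tuples is therefore at most
\begin{equation}\label{eq:count}
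Y_{\hat{\mathbf c}}+B^kM\ \le\ Y_{\hat{\mathbf c}}+zn .
\end{equation}

For a \emph{fixed} $\mathbf c$, the variable $Y_{\mathbf c}$ is a sum of $n$ independent indicators, because the pairs $(\beta(t),\sigma_t)$ are independent. Its mean is
\[
\nu_{\mathbf c}=\sum_t\frac1r\sum_ag^{\mathbf c}(t,a),
\]
where $g^{\mathbf c}$ is the root function obtained from $\mathbf c$ by (\ref{eq:g}). By Hoeffding's lemma, $Y_{\mathbf c}-\nu_{\mathbf c}$ is sub-Gaussian with variance proxy $n/4$. There are at most $|\mathcal C|^{B^k}$ assignments, so the maximal inequality for sub-Gaussian variables gives
\[
\E\max_{\mathbf c}\,(Y_{\mathbf c}-\nu_{\mathbf c})\le\sqrt{\tfrac n2\,B^k\ln|\mathcal C|}\le n\sqrt z .
\]

Lemma~\ref{lem:contract} gives $\E\,\nu_{\hat{\mathbf c}}\le ne^{-k/(4r)}$. Hence $\E\,Y_{\hat{\mathbf c}}\le n\bigl(e^{-k/(4r)}+\sqrt z\bigr)$. Together with (\ref{eq:count}), this proves Theorem~\ref{thm:pack}. \qed

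\end{document}
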